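# The Hardest Expert Is a Greedy One: Minimax Offline Imitation Learning for Every Class of Q-Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much it costs, in offline imitation learning, to assume nothing about the expert. Moulin, Neu and Viano (2025) showed that any expert can be matched in a $Q^\pi$-realizable MDP, with a sample size governed by covering numbers of the value class $\mathcal Q$. We prove that, for every class $\mathcal Q$, arbitrary experts are as hard to imitate as deterministic optimal experts for the convex hull of $\mathcal Q$, and no harder. The common minimax error with $n$ samples is $n^{-1}\sup_\alpha \alpha\log G(\alpha)$, where $G(\alpha)$ is the number of policies needed to be $\alpha$-greedy for every function in the convex hull. Our bounds match up to logarithms and one factor of the effective horizon. That factor is absent in contextual bandits and in an episodic version of the problem. The upper bound is attained by a leave-one-out saddle-point algorithm, which is not computationally efficient.

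## 1 Introduction

Offline imitation learning (IL) is the task of matching an expert's return in a Markov decision process (MDP), given only recorded state-action pairs. The learner sees no rewards and cannot act in the environment during training.

Guarantees for behavior cloning usually place the expert in a small known policy class (Rajaraman et al., 2021; Foster et al., 2024). Moulin, Neu and Viano (2025) argued that real demonstrators are too erratic for this, and assumed instead that a known class $\mathcal Q$ contains the learner's action-value functions. Their algorithm `SPOIL` matches any expert up to error $\varepsilon$. It uses order $\varepsilon^{-2}$ samples for linear or convex classes, and order $\varepsilon^{-4}$ in general. Since their setting allows every expert, it raises the following question.

> *Which experts are the hardest to imitate with a given class $\mathcal Q$, and how much harder are they than optimal ones?*

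One expects a polynomial price, as in classification, where dropping realizability turns $d/n$ into $\sqrt{d/n}$. For some classes the price is much worse: optimal experts are trivial to imitate, while arbitrary ones admit no polynomial rate (Proposition 3).

We show that **the whole price is that of replacing $\mathcal Q$ by its convex hull**. The hardest experts are deterministic, stationary and greedy for a mixture of functions in $\mathcal Q$. Up to tie-breaking, they are the zero-temperature limits of the policies that `SPOIL` itself produces.

This follows from a formula for the minimax error of each individual class. Let $G(\alpha)$ be the number of policies needed so that every $f\in\operatorname{conv}(\mathcal Q)$ has an $\alpha$-greedy one among them (Definition 1). For a fixed discount factor and up to logarithms, the minimax error is

$$\frac1n\sup_{\alpha>0}\ \alpha\log G(\alpha).\tag{1}$$

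The usual covering argument would suggest $\inf_\alpha\{\alpha+\sqrt{\log G(\alpha)/n}\}$, which gives the two rates of `SPOIL`. Formula (1) improves both quadratically (Table 1). It can also be small when $\mathcal Q$ has no uniform convergence at all. To our knowledge, it is the first characterization of the rate of value-based IL that applies to every class.

**Table 1.** State-action pairs sufficient for expected normalized error $\varepsilon$, up to logarithms. Here $B=(1-\gamma)^{-1}$, and $\mathcal N$ is a sup-norm covering number of $\mathcal Q$. For `SPOIL`, only the values of softmax policies need to be realizable. We assume this for all stationary policies.

| Class $\mathcal Q$ | `SPOIL` (Moulin et al., 2025) | This paper |
|---|---|---|
| General | $B^4\log\mathcal N/\varepsilon^4$ | $B^3\log\mathcal N/\varepsilon^2$ |
| Convex | $B^2\log\mathcal N/\varepsilon^2$ | $B^2\log\mathcal N/\varepsilon$ |
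| Linear, dimension $d$ | $B^2d/\varepsilon^2$ | $B^2d/\varepsilon$ |
| Increasing differences | as for convex classes | $B^2/\varepsilon$ |
| Lower bound for each class | none | Theorem 2 |

**Notation.** We write $[m]=\{1,\dots,m\}$, $z_+=\max(z,0)$, and $\Delta(\mathcal A)$ for the distributions on $\mathcal A$. For a vector $y$, $y_I$ is its restriction to $I$, and $y_{-i}$ omits coordinate $i$. Functions of an action are extended linearly to $\Delta(\mathcal A)$, and $Q(x,\pi)=Q(x,\pi(\cdot|x))$. The letters $C,C_1,C_2,c$ denote positive universal constants.

## 2 Preliminaries

**Markov decision processes.** An MDP has a finite state space $\mathcal X$, a set $\mathcal A$ of $A\ge2$ actions, rewards in $[0,1]$, a transition kernel, an initial distribution $\nu_0$ and a discount factor $\gamma\in[0,1)$. We set $B=(1-\gamma)^{-1}$. A policy $\pi$, possibly history-dependent, has occupancy measure $\mu^\pi=(1-\gamma)\sum_{h\ge0}\gamma^h\mu_h^\pi$, where $\mu_h^\pi$ is the law of its state-action pair at time $h$. Its normalized return $\rho^\pi$ is the mean reward under $\mu^\pi$. For stationary $\pi$, $Q^\pi$ is the usual action-value function, with values in $[0,B]$.

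**Imitation learning.** The learner knows $\gamma$ and a nonempty class $\mathcal Q\subseteq[0,B]^{\mathcal X\times\mathcal A}$. It receives $n$ independent pairs from $\mu^{\pi_E}$, where the expert $\pi_E$ is any policy, and it outputs a policy $\pi^{\rm out}$.

**Assumption 1** ($Q^\pi$-realizability). Every stationary policy $\pi$ satisfies $Q^\pi\in\mathcal Q$.

Following Moulin et al. (2025), we measure error in expectation. The minimax error is

$$\mathcal E_n(\mathcal Q)=\inf_{\rm Alg}\ \sup_{\mathcal M,\pi_E}\ \mathbb E\big[\rho^{\pi_E}-\rho^{\pi^{\rm out}}\big],$$

where $\mathcal M$ ranges over MDPs satisfying Assumption 1. We write $\mathcal E^\star_n(\mathcal Q)$ when the expert must also be deterministic, stationary and optimal at every state.

Returns are linked to the data by the objective $\mathcal L(\pi;Q)=\mathbb E_{(X,Y)\sim\mu^{\pi_E}}[Q(X,Y)-Q(X,\pi)]$.

**Lemma 1** (performance difference; Kakade and Langford, 2002; Moulin et al., 2025, Lemma 1). *For any expert and any stationary $\pi$, $\rho^{\pi_E}-\rho^\pi=\mathcal L(\pi;Q^\pi)$.*

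Throughout, $\mathcal F=\operatorname{conv}(\mathcal Q)$.

**Definition 1** (greedy covering number). A set $\mathcal C\subseteq\Delta(\mathcal A)^m$ is an *$\alpha$-greedy cover* on states $x_1,\dots,x_m$ if every $f\in\mathcal F$ has some $h\in\mathcal C$ with

$$\frac1m\sum_{i=1}^m\Big(\max_a f(x_i,a)-f(x_i,h_i)\Big)\le\alpha .$$

We call the left side the *average regret* of $h$ for $f$. Let $G_k(\alpha)$ be the smallest integer such that every sequence of at most $k$ states, with repetitions allowed, has such a cover of at most that size. Set

$$D_k=D_k(\mathcal Q)=\sup_{\alpha>0}\ \alpha\log G_k(\alpha).$$

We have $G_k(\alpha)\le A^k$, and $G_k(\alpha)=1$ for $\alpha\ge B$. Hence $D_k$ is finite. It is also nondecreasing in $k$.

We say that $\mathcal Q$ *has terminal states* if there are states $x_+,x_-$ with $Q(x_+,\cdot)=B$ and $Q(x_-,\cdot)=0$ for all $Q\in\mathcal Q$. This ensures that each member of $\mathcal Q$ is the value function of some MDP, and only the lower bounds need it. Such states can be adjoined to any class without changing $G_k$.

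## 3 Leave-one-out offline imitation learning

`SPOIL` seeks a saddle point of the empirical version of $\mathcal L$. The policy is therefore scored on states whose expert actions it has already seen. We keep the objective, but hide each action from the decision made at its own state.

Fix $x\in\mathcal X^m$. A *rule* is a tuple $p$ of maps $p_i:\mathcal A^{m-1}\to\Delta(\mathcal A)$, for $i\in[m]$. Define

$$v(x)=\min_p\ \max_{y\in\mathcal A^m}\ \sup_{Q\in\mathcal Q}\ \frac1m\sum_{i=1}^m\Big(Q(x_i,y_i)-Q\big(x_i,p_i(y_{-i})\big)\Big).\tag{2}$$

The minimum is attained by compactness, and we fix a minimizer $p^x$ for each $x$. Our algorithm, `LOOP` (leave-one-out saddle point), uses these rules as in the one-inclusion predictor of Haussler et al. (1994).

> **Algorithm 1: `LOOP`**
>
> 1. Set $H=\lceil2B\log n\rceil$ and $m=\lceil n/H\rceil$. Take $H$ disjoint batches of $m-1$ expert pairs, numbered $0,\dots,H-1$.
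> 2. At time $h<H$, insert the current state into the state sequence of batch $h$, at a uniformly random position $i\in[m]$. Call the result $x$, and let $y_{-i}$ be the actions of the batch. Draw the action from $p^x_i(y_{-i})$.
> 3. At times $h\ge H$, act arbitrarily.

**Proposition 1.** *Under Assumption 1, for $n\ge2$, the output of `LOOP` satisfies*

$$\mathbb E\big[\rho^{\pi_E}-\rho^{\pi^{\rm out}}\big]\le\max_{x\in\mathcal X^m}v(x)+n^{-2}.$$

*Proof.* Let $\bar\pi$ be the stationary policy obtained by averaging step 2 over the batch and the position. It does not depend on the data. Let $(X_i,Y_i)_{i\le m}$ be independent draws from $\mu^{\pi_E}$. By exchangeability, every $Q\in\mathcal Q$ satisfies

$$\mathcal L(\bar\pi;Q)=\mathbb E\,\frac1m\sum_i\Big(Q(X_i,Y_i)-Q\big(X_i,p_i^X(Y_{-i})\big)\Big)\le\max_x v(x).$$

Taking $Q=Q^{\bar\pi}$ and using Lemma 1 gives $\rho^{\pi_E}-\rho^{\bar\pi}\le\max_xv(x)$.

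The probability of an $H$-step trajectory under $\pi^{\rm out}$ is a product with one factor from each batch. The batches are independent, so its expectation is the probability of that trajectory under $\bar\pi$. Hence $|\mathbb E\rho^{\pi^{\rm out}}-\rho^{\bar\pi}|\le\gamma^H\le n^{-2}$. ∎

### 3.1 Matching bounds for every class

From now on, $n\ge\max(2,B)$, $k=\lceil n/B\rceil$ and $\Lambda=\log(nA)$.

**Theorem 1.** *Let Assumption 1 hold. For every expert, the output of `LOOP` satisfies*

$$\mathbb E\big[\rho^{\pi_E}-\rho^{\pi^{\rm out}}\big]\le C\Lambda^9\,\frac{B\,D_k}{n}+\frac9{n^2}.$$

**Theorem 2.** *For every class $\mathcal Q$ with terminal states,*

$$\min\big\{\mathcal E_n(\mathcal Q),\ \mathcal E_n^\star(\operatorname{conv}\mathcal Q)\big\}\ \ge\ \frac{D_k}{6n\log(kA+1)}.$$

Theorem 1 bounds both of these minimax errors from above, because $\mathcal Q$ and its convex hull have the same $D_k$. This answers our question.

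**Corollary 1** (greedy experts are the hardest). *For every class with terminal states, each of $\mathcal E_n(\mathcal Q)$ and $\mathcal E^\star_n(\operatorname{conv}\mathcal Q)$ is at most $CB\Lambda^{10}$ times the other, plus $9n^{-2}$.*

The factor $B$ comes only from splitting the data into batches. It equals one for contextual bandits ($\gamma=0$). Appendix B.7 gives an episodic version with no gap in the horizon.

### 3.2 Examples and separations

The following estimates, combined with Theorem 1, give Table 1. In (a) and (b), take $\epsilon$ to be $\varepsilon$ divided by a polylogarithmic factor.

**Proposition 2.** *Let $\epsilon>0$, and let $\mathcal N_\epsilon$ be the sup-norm $\epsilon$-covering number of $\mathcal Q$.*

- *(a) For every class, $D_k\le4\epsilon k\log A+3B^2\epsilon^{-1}\log(2A)\log\mathcal N_\epsilon$.*
- *(b) If $\mathcal Q$ is convex, then $D_k\le2\epsilon k\log A+B\log\mathcal N_\epsilon$.*
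- *(c) If $\mathcal Q$ lies in a linear space of dimension $d$, then $D_k\le4Bd$.*
- *(d) Suppose states and actions are totally ordered, and each $Q\in\mathcal Q$ has increasing differences: $a\mapsto Q(x',a)-Q(x,a)$ is nondecreasing whenever $x'\ge x$. Then $D_k\le3B\log A$.*

The next result shows that both the convex hull and the passage to greedy policies are needed in Definition 1.

**Proposition 3.** *Let $A=2$, and suppose there are at least $2n$ nonterminal states.*

- *(a) There are classes $\mathcal Q_+,\mathcal Q_-$, each with $D_k=0$, whose union $\mathcal Q$ satisfies $\mathcal E_n^\star(\mathcal Q)\le B/n$ and $\mathcal E_n(\mathcal Q)\ge c/\log n$.*
- *(b) There is a class with $D_k=0$ and an instance satisfying Assumption 1 on which `SPOIL` has expected error at least $1/32$. This holds for every learning rate, number of iterations and tie-breaking rule.*

Part (a) also concerns model selection. A learner that knows which of two classes is correct may need no data, while a learner that does not know has no polynomial rate.

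## 4 Analysis

This section states the intermediate results and derives Theorem 1 from them. The remaining proofs are in Appendix B.

### 4.1 Upper bound

Fix $x\in\mathcal X^m$. Until the proof of Theorem 1, we divide the class by $B$, so that $\mathcal F$ takes values in $[0,1]$. Write $D$ for $D_m$ of the rescaled class, $f_i(a)=f(x_i,a)$, and $\lambda=n^{-3}$.

A *prior* is a finitely supported law of a pair $(F,Y)\in\mathcal F\times\mathcal A^m$. The value of observing $W$ before acting at $x_i$ is

$$U_i(W)=\mathbb E\max_a\mathbb E[F_i(a)\mid W].$$

We write $U_i(\emptyset)$ when nothing is observed. By Jensen's inequality, more information cannot decrease $U_i$. Convexity enters through the fact that **every posterior mean $\mathbb E[F\mid W]$ lies in $\mathcal F$**.

**Lemma 2.** *We have $v(x)\le\sup_{\rm priors}\frac1m\sum_i\big(U_i(Y_i)-U_i(Y_{-i})\big)$.*

We must therefore show that the expert's other actions are nearly as useful at $x_i$ as its action at $x_i$. The difficulty is that a fine greedy cover is large enough to memorize rare, costly mistakes. To prevent this, we reveal each action through weak signals. One signal can at most triple an expected loss, so the appropriate scale of the cover is known in advance.

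A *signal* for index $i$ is a vector $Z\in\{0,1\}^{\mathcal A}$. Given $(F,Y)$, its coordinates are independent, with mean $3/4$ at coordinate $Y_i$ and $1/2$ elsewhere. Distinct signals are independent given $(F,Y)$. Define the loss and the posterior risk

$$\ell_i(a)=\lambda+\max_bF_i(b)-F_i(a)\in[\lambda,2],\qquad L_i(W)=\min_a\mathbb E[\ell_i(a)\mid W].$$

They satisfy

$$\mathbb EL_i(W)=\lambda+\mathbb E\max_bF_i(b)-U_i(W).\tag{3}$$

The next lemma says that a state's own signal helps little unless the other signals also move its posterior risk.

**Lemma 3.** *Fix a prior, a set $J\subseteq[m]$, one signal $Z_i$ for each $i\in J$, and $\eta>0$. Let $c_i=L_i(\emptyset)$ and $\kappa=\log_2(4/\lambda)$. Then*

$$\sum_{i\in J}\big(c_i-\mathbb EL_i(Z_i)\big)\le\sum_{i\in J}\mathbb E\big(c_i-L_i(Z_{J\setminus i})\big)_++8\eta\sum_{i\in J}c_i+\frac{9\kappa D}{\eta^2}.$$

About $\Lambda$ signals identify an action. We release them at a random time, when the posterior risk is likely to be stable. This gives the desired comparison, up to a quarter of the value of all the actions.

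**Lemma 4.** *For every prior and every $I\subseteq[m]$,*

$$\sum_{i\in I}\big(U_i(Y_i)-U_i(Y_{I\setminus i})\big)\le\frac14\sum_{i\in I}\big(U_i(Y_I)-U_i(\emptyset)\big)+C_1\Lambda^7D+2\lambda|I|.$$

The first term on the right may be of order $|I|$. However, the lemma also applies to every posterior, and this lets us remove that term.

**Lemma 5.** *For the rescaled class, $v(x)\le C_2\Lambda^8D/m+8\lambda$.*

*Proof.* Fix a prior and let $R=\lceil2\log_2(1/\lambda)\rceil$. Give each index $j$ an independent uniform stage $\tau_j\in[R]$, and put $P_t=\{j:\tau_j\le t\}$. For $0\le t\le R$, define

$$a_t=\frac1m\sum_i\mathbb E_\tau\,U_i(Y_{P_t\cup i}),\qquad b_t=\frac1m\sum_i\mathbb E_\tau\,U_i(Y_{P_t\setminus i}).$$

Both sequences are nondecreasing and lie in $[0,1]$. By Lemma 2, it suffices to bound $a_0-b_R$.

Apply Lemma 4 to $I=P_t\setminus P_{t-1}$ and to the prior conditioned on $Y_{P_{t-1}}$, and take expectations. The sets $P_s\cup i$ and $P_s\setminus i$ do not depend on $\tau_i$, and $\mathbb P(i\in I)=1/R$. Therefore

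$$a_{t-1}-b_t\le\tfrac14(a_t-b_{t-1})+\epsilon,\qquad\text{where }\ \epsilon=C_1R\Lambda^7D/m+2\lambda.$$

Let $u_t=a_t-a_0+\epsilon$, which is nondecreasing, and $g_t=a_0-b_t$, which is nonincreasing. The last inequality implies

$$u_{t-1}+g_t\le\tfrac14(u_t+g_{t-1})+2\epsilon.\tag{4}$$

Suppose $g_R>4\epsilon$. If some $t$ had both $u_t\le2u_{t-1}$ and $g_{t-1}\le2g_t$, then (4) would give $g_t\le4\epsilon$, which is impossible. So $u_t/g_t$ at least doubles at every step. But $u_0/g_0\ge\epsilon$ and $u_R/g_R\le(1+\epsilon)/(4\epsilon)\le1/\epsilon$. Hence $2^R\le\epsilon^{-2}<\lambda^{-2}$, contradicting the choice of $R$. We conclude that $a_0-b_R=g_R\le4\epsilon$. ∎

*Proof of Theorem 1.* Undoing the rescaling in Lemma 5 gives $v(x)\le C_2\Lambda^8D_m/m+8Bn^{-3}$. Since $B\le H\le4B\log n$, we have $n/(4B\Lambda)\le m\le k$. The claim follows from Proposition 1, using $D_m\le D_k$ and $B\le n$. ∎

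### 4.2 Lower bound

The lower bound is a counting argument. We put most of the initial probability on the terminal states, so that only about $\log G_k(\alpha)/\log(kA)$ samples are informative. The learner then has too few possible mean outputs to form an $\alpha$-greedy cover, and it fails for the greedy expert of some $f\in\mathcal F$.

We also arrange that the law of the data stays the same when the true value function is replaced by one of the mixture components of $f$. By linearity, the learner then fails for a member of $\mathcal Q$. Appendix B.4 contains the proof.

## 5 Conclusions

For a fixed discount factor, the difficulty of imitating an unrestricted expert is determined, up to logarithms, by the greedy policies of $\operatorname{conv}(\mathcal Q)$. Randomness, memory and suboptimality in the expert cost nothing beyond this convexification. Three limitations remain.

**The horizon.** Theorems 1 and 2 differ by a factor $B$. Reusing one batch at all times would make the learner's value function depend on the data, and (2) controls the expected objective only for a fixed function.

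**Realizability for fewer policies.** The upper bound uses Assumption 1 only for $\bar\pi$. This policy need not be one of the softmax policies for which Moulin et al. (2025) assume realizability. The two assumptions coincide at $\gamma=0$, and Theorem 2 holds under either. We do not know whether Theorem 1 holds under theirs when $\gamma>0$.

**Computation.** Problem (2) is convex, but its size is exponential in $m$. It is open whether rate (1) can be reached with polynomially many calls to the critic update of `SPOIL`.

## Appendix A. Additional related works

The objective $\mathcal L$ appears in Swamy et al. (2021). Its statistical analysis is due to Moulin et al. (2025), who also give an upper bound through the sup-norm covering number of $\operatorname{conv}(\mathcal Q)$. With known dynamics, Syed and Schapire (2007) match any expert by mixing policies that are optimal for mixtures of rewards. Their result shows that such policies can represent a solution, and ours shows that they determine the sample complexity. Viano et al. (2026) prove that realizability of the expert's value function alone suffices with interaction, but not offline.

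For contextual bandits, Joshi et al. (2025) obtain the rate $\sqrt{\log|\mathcal Q|/n}$ for finite classes, and a faster rate for optimal experts. They ask for a characterization for infinite classes. At $\gamma=0$, our theorems give one for unrestricted demonstrators and finitely many actions, in expectation. Chakraborty and Ma (2026) prove lower bounds in terms of the size of a finite reward class. Pour et al. (2026) characterize online mistake bounds with correct demonstrations. An expected error of order $1/n$ for stochastic experts was established in tabular MDPs by Rajaraman et al. (2020).

With two actions, making $\sup_Q|\mathcal L(\pi;Q)|$ small is the multiaccuracy problem. Hu et al. (2022) characterize its sample complexity by the fat-shattering dimension, up to powers of $1/\varepsilon$. Imitation is one-sided, and the classes $\mathcal Q_\pm$ of Proposition 3 show that this dimension does not govern it.

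Several of our tools are borrowed. Turning a learner into a cover by listing its possible inputs goes back to Benedek and Itai (1991), and it underlies the agnostic-to-realizable reduction of Hopkins et al. (2022). That reduction loses powers of $1/\varepsilon$. Our signals are a form of randomized response (Warner, 1965). Revealing a random amount of data to stabilize a posterior is in the spirit of the pinning argument of Montanari (2008).

## Appendix B. Omitted proofs

### B.1 Proof of Lemma 2 (duality)

The payoff in (2) is linear in $Q$. Its supremum over $y$ and $Q$ therefore equals the supremum of its expectation over priors. That expectation is bilinear in the rule $p$ and in the vector $(\mathbb E[F\,\mathbf 1\{Y=y\}])_{y}$. Rules form a compact convex set, and these vectors form a convex set. By Lemma 7, we may exchange the minimum and the supremum.

For a fixed prior, the best rule has expected payoff $\frac1m\sum_i\big(\mathbb EF_i(Y_i)-U_i(Y_{-i})\big)$. Finally, $\mathbb EF_i(Y_i)\le U_i(Y_i)$. ∎

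### B.2 Proof of Lemma 3 (one round of signals)

Given $Y_i$, each value of $Z_i$ has probability $\frac12 2^{-A}$ or $\frac32 2^{-A}$. Bayes' rule and $\ell_i\ge0$ give, for every action $a$,

$$\mathbb E[\ell_i(a)\mid Z_J]\le3\,\mathbb E[\ell_i(a)\mid Z_{J\setminus i}].\tag{5}$$

For $\beta\in\{2,1,\frac12,\dots\}$, let $J_\beta=\{i\in J:\beta/2<c_i\le\beta\}$. These sets partition $J$, and at most $\kappa$ of them are nonempty. Fix a nonempty one, and let $\mathcal C$ be a smallest $\eta\beta$-greedy cover on $(x_i)_{i\in J_\beta}$. Then $\log|\mathcal C|\le D/(\eta\beta)$. For $h\in\mathcal C$, define

$$\psi_i(h)=\min\big\{\mathbb E[\ell_i(h_i)\mid Z_J],\ 3\beta\big\}.$$

Let $T$ be a uniformly random subset of $J_\beta$, independent of everything else. For each value of $T$, the function $F^T=\mathbb E[F\mid Z_T]$ lies in $\mathcal F$. Choose $\hat h\in\mathcal C$, as a function of $(T,Z_T)$, with average regret at most $\eta\beta$ for $F^T$.

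*Indices in $T$.* Fix $T$ and $i\in T$. Since $\hat h$ is a function of $Z_T$,

$$\mathbb E\psi_i(\hat h)\le\mathbb E\ell_i(\hat h_i)=\mathbb E\Big[L_i(Z_T)+\max_aF^T_i(a)-F_i^T(\hat h_i)\Big].$$

Also $\mathbb EL_i(Z_T)\le\mathbb EL_i(Z_i)$. Regrets are nonnegative, so summing over $i\in T$ and averaging over $T$ gives

$$\mathbb E\sum_{i\in T}\psi_i(\hat h)\le\frac12\sum_{i\in J_\beta}\mathbb EL_i(Z_i)+\eta\beta|J_\beta|.\tag{6}$$

*Indices outside $T$.* Fix $T$ and $i\in J_\beta\setminus T$. Now $\hat h$ is a function of $Z_{J\setminus i}$. Put $\xi=\mathbb E[\ell_i(\hat h_i)\mid Z_J]$ and $\bar\xi=\mathbb E[\xi\mid Z_{J\setminus i}]$. Then $\bar\xi\ge L_i(Z_{J\setminus i})>0$.

By (5), $\xi\le3\bar\xi$, so $\min(\xi,3\beta)\ge\xi\min(1,\beta/\bar\xi)$. The right side has conditional mean $\min(\bar\xi,\beta)$ given $Z_{J\setminus i}$. Since $\beta\ge c_i$,

$$\mathbb E\sum_{i\in J_\beta\setminus T}\psi_i(\hat h)\ge\frac12\sum_{i\in J_\beta}\mathbb E\min\big\{c_i,\ L_i(Z_{J\setminus i})\big\}.\tag{7}$$

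*Comparing the two.* Given $Z_J$, the vectors $\psi(h)$ for $h\in\mathcal C$ are fixed elements of $[0,3\beta]^{J_\beta}$. Membership in $T$ is still decided by independent fair coins. By Lemma 8(b), the left side of (7) exceeds the left side of (6) by at most

$$3\beta\sqrt{2|J_\beta|\log|\mathcal C|}\le3\sqrt{2\beta|J_\beta|D/\eta}\le\eta\beta|J_\beta|+\frac{9D}{2\eta^2}.$$

Combining this with (6) and (7), and using $\beta<2c_i$ on $J_\beta$, we get

$$\sum_{i\in J_\beta}\mathbb E\min\big\{c_i,L_i(Z_{J\setminus i})\big\}\le\sum_{i\in J_\beta}\big(\mathbb EL_i(Z_i)+8\eta c_i\big)+\frac{9D}{\eta^2}.$$

To finish, write $\min(c_i,L)=c_i-(c_i-L)_+$ and sum over $\beta$. ∎

### B.3 Proof of Lemma 4 (from signals to actions)

Replace $F$ by $\mathbb E[F\mid Y_I]\in\mathcal F$. This changes no term in the statement. By (3), we then have

$$L_i^0:=L_i(\emptyset)=\lambda+U_i(Y_I)-U_i(\emptyset).$$

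Set

$$S=\lceil16\log(A/\lambda)\rceil,\qquad N=\lceil512S^2\log(2e/\lambda)\rceil,\qquad\eta=\frac1{64S}.$$

Give each $i\in I$ signals $Z_i^1,\dots,Z_i^S$. By Lemma 8(a) and a union bound, $Y_i$ is the unique largest coordinate of $\sum_sZ_i^s$, except with probability at most $Ae^{-S/16}\le\lambda$. Thus

$$U_i(Z_i^{1:S})\ge U_i(Y_i)-\lambda.\tag{8}$$

*A release schedule.* Fix start times $\sigma_j\in\{0,S,\dots,(N-1)S\}$ for $j\in I$, and release $Z_j^s$ at time $\sigma_j+s$. Let $O_u^i$ collect the signals of indices other than $i$ that are released by time $u$. For $0\le s\le S$, define

$$M_i(s,u)=L_i(Z_i^{1:s},O_u^i),\qquad d_i(s,u)=\mathbb E\big(M_i(s,u)-M_i(s,u+1)\big)_+.$$

Neither quantity depends on $\sigma_i$. For fixed $s$, the process $u\mapsto M_i(s,u)$ is a minimum of martingales, and hence a supermartingale. It takes values in $[\lambda,2]$ and has mean at most $L_i^0$.

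*One time step.* Fix a start time $w$ and $0\le s<S$. Let $J=\{j:\sigma_j=w\}$ and $u=w+s$. For every $i\in J$, the signals released by time $u$ are exactly $(Z_i^{1:s},O_u^i)$. The signals released at time $u+1$ are exactly $(Z_j^{s+1})_{j\in J}$.

Apply Lemma 3 to the posterior at time $u$ and take expectations:

$$\sum_{i\in J}\mathbb E\big[M_i(s,u)-M_i(s+1,u)\big]\le\sum_{i\in J}\big(d_i(s,u)+8\eta L_i^0\big)+\frac{9\kappa D}{\eta^2}.$$

We also have $\mathbb E[M_i(s+1,u)-M_i(s+1,u+1)]\le d_i(s+1,u)$. Add these inequalities and sum over $s$ and $w$. The left side telescopes, giving

$$\sum_{i\in I}\mathbb E\big[M_i(0,\sigma_i)-M_i(S,\sigma_i+S)\big]\le\sum_{i\in I}\sum_{s=0}^{S-1}\big(d_i(s,\sigma_i+s)+d_i(s+1,\sigma_i+s)\big)+\frac18\sum_{i\in I}L_i^0+\frac{9NS\kappa D}{\eta^2}.\tag{9}$$

*The left side of (9).* Given $Y_{I\setminus i}$, the signals $O_u^i$ are independent of $F$. Hence $U_i(O_u^i)\le U_i(Y_{I\setminus i})$. By (3) and (8), the $i$-th term on the left is at least $U_i(Y_i)-U_i(Y_{I\setminus i})-\lambda$.

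*The right side of (9).* Now draw the start times independently and uniformly. With the other start times fixed, $\sigma_i+s$ is uniform on $N$ distinct times. By Lemma 6, each of the $2S$ terms $d_i$ has mean at most

$$L_i^0\sqrt{2\log(2e/\lambda)/N}\le\frac{L_i^0}{16S}.$$

The right side of (9) therefore has mean at most $\frac14\sum_iL_i^0+9NS\kappa D/\eta^2$.

Since $S$, $\kappa$ and $1/\eta$ are $O(\Lambda)$, and $N=O(\Lambda^3)$, the last term is at most $C_1\Lambda^7D$. The terms in $\lambda$ add up to $\frac54\lambda|I|\le2\lambda|I|$. ∎

### B.4 Proof of Theorem 2 (lower bound)

Fix a learner and an $\alpha$ with $G:=G_k(\alpha)\ge2$. Take states $x_1,\dots,x_m$, with $m\le k$, whose smallest $\alpha$-greedy cover has size $G$. We may assume that none is terminal, since deleting terminal states cannot shrink the smallest cover. Let $\hat\nu$ be their empirical distribution.

Let $s\ge0$ be the largest integer with $(kA+1)^s<G$. Since $G\le A^k$,

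$$\frac{\log G}{\log(kA+1)}\le s+1\le k.$$

Set $q=(s+1)/(4n)$ and $p=Bq$. Since $k\le2n/B$, we have $p\le1/2$.

*The instances.* For $f\in\mathcal F$, let the expert $\pi_f$ be greedy for $f$, with ties broken by a fixed order on $\mathcal A$. For $Q\in\mathcal F$, define an MDP $\mathcal M_{Q,f}$ as follows.

- The reward at $(x,a)$ is $Q(x,a)/B$.
- The next state is $x_+$ with probability $Q(x,a)/B$, and $x_-$ otherwise.
- Let $w=\frac1{mB}\sum_iQ(x_i,\pi_f)$. The initial distribution is $p\hat\nu+\gamma p(1-w)\delta_{x_+}$, with the remaining mass on $x_-$.

The states $x_+$ and $x_-$ are absorbing, with values $B$ and $0$. Hence every policy has action-value function $Q/B+\gamma Q=Q$.

The expert's state occupancy is $q\hat\nu+\gamma p\,\delta_{x_+}$, with the remaining mass on $x_-$. In particular, the law of the data depends on $f$ but not on $Q$. If a policy $\pi$ uses the decision rule $\pi_0$ at time zero, then

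$$\rho^{\pi_f}-\rho^\pi=\frac qm\sum_{i=1}^m\big(Q(x_i,\pi_f)-Q(x_i,\pi_0)\big).\tag{10}$$

*Counting outputs.* Let $\Sigma$ be the subsequence of samples at nonterminal states. The law of the dataset given $\Sigma$ does not depend on $f$. So the conditional mean of $(\pi_0^{\rm out}(\cdot|x_i))_{i\le m}$ given $\Sigma$ is a fixed function $h^\Sigma$ of $\Sigma$.

There are at most $(kA+1)^s<G$ possible sequences $\Sigma$ of length at most $s$. The corresponding vectors $h^\Sigma$ do not form an $\alpha$-greedy cover. Thus there is an $f\in\mathcal F$ for which all of them have average regret above $\alpha$.

By Markov's inequality, $\mathbb P(|\Sigma|>s)\le nq/(s+1)=1/4$. When $Q=f$, expression (10) is always nonnegative. The learner's expected error in $\mathcal M_{f,f}$ is therefore at least

$$\frac34\,q\alpha\ \ge\ \frac{\alpha\log G}{6n\log(kA+1)}.$$

The expert $\pi_f$ is optimal in $\mathcal M_{f,f}$, so this bounds $\mathcal E_n^\star(\mathcal F)$ from below.

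With $f$ fixed, the expected error in $\mathcal M_{Q,f}$ is linear in $Q$, by (10) and because the law of the data does not change. Since $f$ is a convex combination of members of $\mathcal Q$, one of them gives at least the same error. This bounds $\mathcal E_n(\mathcal Q)$ from below. Taking the supremum over $\alpha$ completes the proof. ∎

### B.5 Proof of Proposition 2 (examples)

Only $\alpha<B$ matters. An action that is greedy for $f'$ at $x$ has regret at most $2\max_a|f(x,a)-f'(x,a)|$ for $f$.

**(a)** For $\alpha\le4\epsilon$, use $G_k\le A^k$. For larger $\alpha$ we use Maurey's sampling argument. Let $M=\lceil8B^2\log(2A)/\alpha^2\rceil$. Given $f\in\mathcal F$, draw $M$ independent members of $\mathcal Q$ with mean $f$, round them to an $\epsilon$-net, and call their average $f'$. By Lemma 8(b), at every state,

$$\mathbb E\max_a|f(x,a)-f'(x,a)|\le\epsilon+B\sqrt{\log(2A)/(2M)}\le\alpha/2.$$

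So on any sequence of states, some realization of $f'$ has a greedy policy with average regret at most $\alpha$. Thus $G_k(\alpha)\le\mathcal N_\epsilon^M$. The claim follows from $\alpha M\le9B^2\log(2A)/\alpha$.

**(b)** For $\alpha\le2\epsilon$, use $G_k\le A^k$. Otherwise the greedy policies of an $\epsilon$-net form a cover.

**(c)** The class $\mathcal F$ lies in a ball of radius $B$ in a $d$-dimensional normed space. The volume bound gives an $\alpha/2$-net of size at most $(1+4B/\alpha)^d$. Hence $\alpha\log G_k(\alpha)\le4Bd$.

**(d)** Every $f\in\mathcal F$ has increasing differences. The function $\omega(x)=f(x,a_{\max})-f(x,a_{\min})$ is nondecreasing, with values in $[-B,B]$. If $u\le x$ and $a$ is greedy at $u$, then for every action $b$,

$$f(x,b)-f(x,a)\le\big[f(x,b)-f(u,b)\big]-\big[f(x,a)-f(u,a)\big]\le\omega(x)-\omega(u).$$

Sort the $m$ states and cut them into at most $M=\lceil2B/\alpha\rceil$ consecutive blocks, each of size at most $\lceil m/M\rceil$. On each block, play an action that is greedy at its first state. A block has at most $m/M$ other states, so the total regret is at most $2Bm/M\le\alpha m$. Thus $G_k(\alpha)\le A^M$, and $\alpha M\le3B$. ∎

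### B.6 Proof of Proposition 3 (separations)

Let $\mathcal A=\{0,1\}$, and let $\mathcal X_0$ be the set of nonterminal states. For $g:\mathcal X_0\to[-1,1]$, put $Q_g(x,a)=\frac B2(1+a\,g(x))$ on $\mathcal X_0$, and give $Q_g$ the prescribed values at $x_\pm$.

**(a)** Let $\mathcal Q_\pm=\{Q_g:\pm g\in[\frac12,1]^{\mathcal X_0}\}$. In each class one action is always greedy, so $D_k=0$.

For the union, an optimal expert plays the same action on all of $\mathcal X_0$. A learner that copies the action of any nonterminal sample is therefore optimal. Let $q$ be the expert's occupancy of $\mathcal X_0$. With probability $(1-q)^n$ there is no such sample, and any stationary policy then has error at most $Bq$, by Lemma 1. Thus $\mathcal E_n^\star(\mathcal Q)\le\max_qBq(1-q)^n\le B/n$.

The convex hull of the union contains $Q_g$ for every $g\in\{\pm\frac14\}^{\mathcal X_0}$, because $g$ is the midpoint of $g+\frac34$ and $g-\frac34$. Take $k$ distinct states and uniformly random signs. The regrets of a fixed $h$ at these states are independent, lie in $[0,B/8]$, and have mean $B/16$. By Lemma 8(a), their average is at most $B/32$ with probability at most $e^{-k/8}$.

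Hence $G_k(B/32)\ge e^{k/8}$ and $D_k\ge Bk/256\ge n/256$. Theorem 2 gives the claim.

**(b)** Use the functions $g=\frac12(1+1/|E|)\mathbf 1_E$, for nonempty $E\subseteq\mathcal X_0$. Action 1 is always greedy, so $D_k=0$. Take the rewards and transitions of Appendix B.4 for the function with $E=\mathcal X_0$. Let $\nu_0$ be uniform on $\mathcal X_0$, and let the expert always play 1.

`SPOIL` starts from the uniform policy. It repeatedly multiplies the policy by an exponential of a critic that maximizes the empirical objective, which here is

$$\frac B{2n}\sum_{i:X_i\in\mathcal X_0}g(X_i)\,\pi(0|X_i).$$

With probability $1-\gamma^n\ge1/2$, some sample is nonterminal. The maximum is then positive at every iteration. Every maximizer has $E$ inside the observed states, because deleting an unobserved state from $E$ strictly increases a positive objective.

All iterates thus stay uniform on the unobserved states, which make up at least half of $\mathcal X_0$. On this event the error is at least $1/16$, and it is nonnegative otherwise. ∎

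### B.7 An episodic version with no gap in the horizon

Consider undiscounted episodes of $H$ steps. For each step $h$, the learner knows a class $\mathcal Q_h\subseteq[0,1]^{\mathcal X\times\mathcal A}$ with terminal states, in the sense of Section 2 with $B=1$. For every Markov policy $\pi$, assume that $Q_h^\pi$ is a member of $\mathcal Q_h$ plus a function of the state. The learner receives $n\ge2$ pairs from each $\mu_h^{\pi_E}$, all independent.

**Corollary 2.** *Let $\mathcal D=\sum_hD_n(\mathcal Q_h)$. The minimax expected loss in total reward lies between*

$$\frac{\mathcal D}{6n\log(nA+1)}\qquad\text{and}\qquad C_2\Lambda^8\frac{\mathcal D}n+\frac{8H}{n^3}.$$

*Proof.* For the upper bound, use $n-1$ pairs from step $h$ as the batch for that step, with class $\mathcal Q_h$. As in Proposition 1, the expected return is that of the mean policy $\bar\pi$. The episodic performance difference identity writes its error as

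$$\sum_h\mathbb E_{(X,Y)\sim\mu_h^{\pi_E}}\big[Q_h^{\bar\pi}(X,Y)-Q_h^{\bar\pi}(X,\bar\pi_h)\big].$$

Functions of the state cancel, and Lemma 5 with $m=n$ bounds each term.

For the lower bound, apply Theorem 2 with $\gamma=0$ to each $\mathcal Q_h$. One-step learners form a compact convex set on which the expected error is affine. By Lemma 7, there are distributions over one-step instances whose Bayes errors come arbitrarily close to that bound or exceed it.

Draw one such instance independently for each step, and let the state at step $h$ be sampled from that instance regardless of the past. Then $Q_h^\pi$ is the reward at step $h$ plus a constant, as required. Information from the other steps acts only as independent randomization at step $h$, so the lower bounds add. ∎

## Appendix C. Technical tools

**Lemma 6** (stability at a random time). *Let $(M_u)_{u\ge0}$ be a supermartingale with values in $[\lambda,2]$, and let $\mathcal U$ be a set of $N$ times. Then*

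$$\frac1N\sum_{u\in\mathcal U}\mathbb E(M_u-M_{u+1})_+\le\sqrt{\frac{2\log(2e/\lambda)}N}\ \mathbb EM_0.$$

*Proof.* Let $\Phi(z)=z\log(2e/z)$. On $(0,2]$ we have $\Phi\ge0$, $\Phi'\ge0$ and $\Phi''(z)=-1/z$. Hence

$$\Phi(z')\le\Phi(z)+\Phi'(z)(z'-z)-\frac{(z-z')_+^2}{2z}.$$

Take $z=M_u$ and $z'=M_{u+1}$. The linear term has nonpositive mean, so summing over all $u$ gives

$$\sum_u\mathbb E\frac{(M_u-M_{u+1})_+^2}{M_u}\le2\,\mathbb E\Phi(M_0)\le2\log(2e/\lambda)\,\mathbb EM_0.$$

The claim follows from the Cauchy–Schwarz inequality and $\sum_{u\in\mathcal U}\mathbb EM_u\le N\,\mathbb EM_0$. ∎

**Lemma 7** (special case of Sion, 1958). *Let $K$ and $K'$ be convex subsets of Euclidean spaces, with $K$ compact. If $\Psi:K\times K'\to\mathbb R$ is affine in each argument, then $\min_K\sup_{K'}\Psi=\sup_{K'}\min_K\Psi$.*

**Lemma 8** (Hoeffding's and the maximal inequality; Boucheron et al., 2013, Chapter 2). *Let each of $W_1,\dots,W_M$ be a centered sum of $N$ independent random variables, where every summand lies in an interval of length $b$. The $W_j$ may depend on one another. Then:*

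- *(a) $\mathbb P(W_1\ge t)\le\exp\big(-2t^2/(Nb^2)\big)$ for all $t>0$;*
- *(b) $\mathbb E\max_jW_j\le b\sqrt{N\log(M)/2}$.*
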